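# Deterministic Truthful and Envy-Free Scheduling on Related Machines with Subpolynomial Makespan Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scheduling indivisible jobs on $m$ related machines with private speeds. Truthfulness and envy-freeness each permit a nearly optimal makespan, but the best published ratio for the two together is $m$, achieved by VCG. Fleischer and Wang asked whether VCG is optimal among all truthful and envy-free mechanisms. We show that it is far from optimal when machines may be charged fees.

1. For every $\varepsilon>0$ and all sufficiently large $m$, there is a deterministic, anonymous, truthful and envy-free mechanism with ratio $m^{\varepsilon}$, for arbitrary speeds and job lengths. We make no claim about its running time.
2. A simple polynomial-time mechanism with the same properties has ratio $3\lceil\sqrt m\rceil$.

Neither mechanism is individually rational on the unbounded type space. If an upper bound on the unit costs is known, adding a constant to the payments makes both individually rational.

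## 1 Introduction

A scheduler must assign jobs of known lengths to $m$ machines. Machine $i$ needs time $t_i$ per unit of length, and only the machine knows $t_i$. A mechanism collects bids, assigns the jobs and makes payments. A machine's utility is its payment minus its running time. The scheduler wants a small makespan. Three properties of mechanisms are relevant.

- **Truthful.** No machine gains by a false bid.
- **Envy-free.** No machine prefers the jobs and payment of another.
- **Individually rational.** A truthful machine has nonnegative utility.

An allocation has truthful payments exactly when it is monotone [2]. It has envy-free payments exactly when it is locally efficient [10]. Each condition admits a deterministic approximation scheme [4, 10]. The difficulty is that one payment rule must serve both purposes. VCG does this, but it gives all the work to the quickest machine and has ratio $m$. Fleischer and Wang [8] asked whether any truthful and envy-free mechanism does better.

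**Our Results.** We show that ratio $m^{o(1)}$ is achievable deterministically (Theorem 3). Truthfulness and envy-freeness are exact, the jobs are indivisible, and the speeds are unrestricted. Hence these two properties alone imply no polynomial lower bound. We also give a short polynomial-time mechanism with ratio $O(\sqrt m)$ (Theorem 2).

Both mechanisms may charge idle machines. Suppose all unit costs are known to be at most $t_{\max}$, and the jobs have total length $L$. Adding $Lt_{\max}$ to every payment then gives individual rationality, with a ratio that does not depend on $t_{\max}$.

**Related Work.** The closest work is [8]. It proves a lower bound of $2-1/m$ for deterministic mechanisms that are anonymous and have all three properties. It also shows that the earlier monotone approximation algorithms admit no such payments.

Cohen et al. [6] characterize the allocations with simultaneously truthful and envy-free payments by the absence of negative cycles in a graph on bid profiles. Goldberg and Hartline [9] study the same conflict for digital goods.

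On unrelated machines, envy-freeness alone permits ratio $O(\log m)$ [5]. Truthfulness alone forces ratio $m$ deterministically [3] and at least $(m+1)/2$ with randomization [1].

Two of our building blocks are standard: Groves payments for position auctions [7, 11] and pairwise independent sampling.

## 2 Preliminaries

Bids are positive reals. Machine $i$ receives workload $w_i(b)$, the total length of its jobs, and a real payment $p_i(b)$. Envy-freeness means $p_i-b_iw_i\ge p_j-b_iw_j$ for all $i,j$.

As in [8], a mechanism is *anonymous* if the workload and payment attached to a unique bid do not depend on the machines' names. It is *scalable* if multiplying all bids by a constant leaves the allocation unchanged. We write $\mathrm{OPT}$ for the optimal makespan.

### A sufficient condition for truthfulness and envy-freeness

By Archer and Tardos [2], a mechanism is truthful if each machine's workload is nonincreasing in its bid, and its truthful utility falls by the integral of its workload as the bid rises.

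We sort the bids as $b_1\le\dots\le b_m$, breaking ties by name, and refer to machines by rank. We specify utilities $U_j$ and pay $U_j+b_jw_j$.

**Lemma 1.** *The mechanism is truthful, envy-free and anonymous if the following hold.*

**(A)** *As $b_j$ moves between its neighbours, $w_j$ is nonincreasing and $U_j(s)-U_j(s')=\int_s^{s'}w_j$. Here $b_0=0$ and $b_{m+1}=\infty$.*

**(B)** *For $j<m$, we have $w_j\ge w_{j+1}$ and*
$$w_{j+1}(b_{j+1}-b_j)\le U_j-U_{j+1}\le w_j(b_{j+1}-b_j).$$

*Proof.* Summing (B) gives $w_j(b_j-b_i)\le U_i-U_j\le w_i(b_j-b_i)$ for $i<j$, which is envy-freeness. When a rising bid passes another bid, (B) shows that its utility is continuous and its workload does not increase. With (A), this is the condition of [2]. Anonymity holds because the outcome is defined by ranks. ∎

Conditions (A) and (B) are preserved when mechanisms for disjoint job sets are added. VCG satisfies them, with $U_1=L(b_2-b_1)$ and all other utilities zero.

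## 3 A Polynomial-Time Mechanism

**Theorem 2.** *There is a deterministic, polynomial-time, anonymous, truthful and envy-free mechanism with ratio $3\lceil\sqrt m\rceil$. Its utilities may be negative, but are at least $-Lb_m$.*

*Proof.* Let $k=\lceil\sqrt m\rceil$, and let $h$ be the largest job length. Split the jobs greedily into $k$ bundles with lengths $L/k+h\ge a_1\ge\dots\ge a_k$. Put $a_j=0$ for $j>k$. Rank $j\ge2$ receives bundle $j$ if $b_j\le kb_1$, and rank 1 receives everything else. With $\bar b_j=\min(b_j,kb_1)$, set
$$U_j=-a_2\bar b_2-\sum_{i=3}^j a_i(\bar b_i-\bar b_{i-1})\quad(j\ge2),\qquad U_1=-a_2b_2+\int_{b_1}^{b_2}w_1(s,b_{-1})\,ds.$$
Condition (A) is immediate, and so is (B) for $j\ge2$. For $j=1$, use $w_1\ge a_2$ and
$$U_1-U_2=\int_{b_1}^{b_2}w_1-a_2(b_2-\bar b_2).$$

We have $L\le \mathrm{OPT}\,(k/b_1+m/b_k)$ and $hb_1\le\mathrm{OPT}$. A bundle on its intended machine therefore takes time at most $\min(b_k,kb_1)(L/k+h)\le3k\,\mathrm{OPT}$. If rank 1 receives another bundle, then $b_k>kb_1$, and so $Lb_1\le2k\,\mathrm{OPT}$. ∎

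## 4 Subpolynomial Approximation

**Theorem 3.** *For every $\varepsilon>0$ there is $m_0$ with the following property. For every $m\ge m_0$ and every set of jobs, there is a deterministic, anonymous, scalable, truthful and envy-free mechanism whose makespan is at most $m^\varepsilon\,\mathrm{OPT}$ at all bids. Its utilities may be negative, but are at least $-Lb_1$.*

The proof has four parts.

- Section 5 defines a fractional allocation that depends on the bids at a few ranks, called *pivots*.
- Section 6 assigns actual jobs and passes the rounding errors to quicker machines.
- Section 7 defines payments. Errors at the pivots are controlled by running many copies with different pivots.
- Section 8 treats ranks 1 and 2.

Fix an integer $d$ and let $\Lambda=\lceil m^{1/d}\rceil$. Throughout, $m$ is large in terms of $d$. Constants in $O(\cdot)$ may depend on $d$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log m$ that depend on $d$. **All exponents of $\Lambda$ are absolute constants.**

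Consider jobs of total length $L$ and maximum length $h$, and put $q=\min(m,\lceil L/h\rceil)$. We will construct a scalable mechanism satisfying (A), (B) and $U_j\ge-Lb_1$, whose makespan is at most
$$\Lambda^{C}L\min_{j\le q}b_j/j\tag{1}$$
for an absolute constant $C$.

*Proof of Theorem 3 from (1).* Let $l_{\max}$ be the largest job length. Jobs of length at most $l_{\max}/m$ form one class. Split the others into $O(\log m)$ classes, each with lengths within a factor 2. Run the mechanism on every class.

A class of the second kind has an optimal schedule on the $\min(m,2q)$ quickest machines. Hence $L\le2\,\mathrm{OPT}\sum_{j\le q}1/b_j$, and (1) is $O(\Lambda^C\log m)\mathrm{OPT}$. For the class of short jobs, either $q=m$ and the same argument applies, or $Lb_1\le l_{\max}b_1\le\mathrm{OPT}$.

The total ratio is $O(\Lambda^C\log^2m)$. Take $d>C/\varepsilon$. ∎

### Parameters and copies

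Set
$$\kappa=\frac1{\lceil\ln m\rceil},\quad\alpha=1-\kappa,\quad A=\kappa^{-2},\quad\beta=A^{-5},\quad\delta=A^{-2d-10},\quad B=\delta^{-2},\quad\theta=A^2B,\quad\eta=\Lambda^{-11}.$$
Choose a prime $R\in[\Lambda^{30},2\Lambda^{30}]$ and put $k_P=R\Lambda^P$. Let $K$ be the largest integer with $k_K\le q\Lambda^{-135}$, so $K\le d$. If $K<3$, then $q\le\Lambda^{169}$ and VCG satisfies (1). Assume $K\ge3$.

Split the jobs greedily among $R^3$ *copies*, indexed by $(a,a',\zeta)\in\{0,\dots,R-1\}^3$. Each copy has total length $L_0=\Theta(L/R^3)$, and
$$hk_K\le\Lambda^{-40}L_0.\tag{2}$$

A copy has $I=2K-1$ pivots, with ranks $\rho_1<\dots<\rho_I$ and bids $y_i=b_{\rho_i}$. They form $K$ groups.

- Group 1 is rank 2. Its bid is also called $u_1$.
- Group $P\ge2$ has one pivot, with bid $u_P$, in the block of ranks $k_P+1,\dots,k_P+R$. It has another, with bid $v_P$, in the block $Ak_P+1,\dots,Ak_P+R$.

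Pivot $i\ge2$ has position $1+((a+a'i)\bmod R)$ in its block. In a random copy these positions are uniform, pairwise independent, and independent of $\zeta$.

## 5 A Fractional Allocation

Fix a copy. Put $n_1=k_1$ and $n_i=\rho_i$ for $i\ge2$. A *layer* of mass $\mu$ at pivot $i$ has *height* $\mu/n_i$ and *load* $y_i\mu/n_i$. It represents giving that height to each of the $\rho_i$ quickest machines. For $i=1$, the surplus is meant for rank 1.

Let $g_i$ be the total height of the layers at pivot $i$, and let $r_i=\sum_{l\ge i}g_l$.

### The basic rule

Assume for now that $y_I/y_1\le m^{O(1)}$, so that $(y_I/y_1)^\kappa=O(1)$. Put
$$Y_1=u_1,\qquad Y_P=\max(u_P,v_P/A^2),\qquad x_P=(Y_{P+1}/Y_P)^\alpha,\qquad W^0_P=\theta^Pk_P/Y_P^\alpha.$$
The pivot that determines $Y_P$ is the *driver* of group $P$. Define weights by $W_K=W_K^0$ and
$$W_P=\min\Big\{\frac{W_{P+1}}{A^2\Lambda}\max\Big(1,\frac{x_P}B\Big),\ \max\Big(W^0_P,\ \delta x_P^\kappa\max_{Q>P}W_Q\Big)\Big\}.\tag{3}$$
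Group $P$ receives mass $M_P=L_0W_P/\sum_QW_Q$. It divides this mass among three layers:

- a *main* layer at $u_P$, with share $(1-f_P)t_P$;
- a main layer at $v_P$, with share $(1-f_P)(1-t_P)$;
- a *floor* layer at $u_{P+1}$, with share $f_P=\min\{\Lambda^{-2},(Y_P/u_{P+1})^\alpha\}$.

Here $f_K=0$ and $t_1=1$. For $P\ge2$,
$$t_P=\tfrac12+\beta G_P\operatorname{clip}\Big(\ln\frac{v_P}{A^2u_P}\Big),\qquad G_P=1+\max\Big(0,\ln\frac{x_{P-1}}B\Big),$$
where clip truncates to $[-1,1]$. Thus $t_P=\frac12+o(1)$.

Induction in (3) gives $W_P\ge W_P^0$ and $\max_PW_P=\max_PW_P^0$. With $\lambda_P=W_PY_P^\alpha/k_P$, it also gives
$$\frac{W_P}{k_P}\ge A^{-2}\,\frac{W_{P+1}}{k_{P+1}},\qquad\theta^P\le\lambda_P\le\frac{\lambda_{P+1}}{A^2\min(x_P,B)}.\tag{4}$$
The numbers $a_P=M_PY_P/k_P$ are proportional to the $\lambda_P$ up to constants, so they agree up to factors $\tilde O(1)$. Group $P$ has total load $O(Aa_P)$. Its driver's main layer has load $\Omega(a_P)$, and its layer at $v_P$ has load $\Omega(a_P/A)$. For $P<K$, its floor has load between $\Omega(a_P\Lambda^{-3})$ and $O(a_P/\Lambda)$.

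The next lemma says that raising a pivot's bid mainly lowers its own height, and does so at a controlled rate.

**Lemma 4.** *Fix $i$ and the other bids, and write $\dot g_l=y_i\,\partial g_l/\partial y_i$. For almost every $y_i$,*
$$-(1-\kappa/2)g_i\le\dot g_i\le0,\qquad\sum_{l\ne i}\min(y_i,y_l)\,|\dot g_l|\le o(\kappa)\,(-y_i\dot g_i).\tag{5}$$

*Proof.* We first organize the groups into a forest. Call $P$ a *root* if $P=K$ or $W_P^0\ge\delta x_P^\kappa\max_{Q>P}W_Q$. A root has $W_P=W_P^0$. Every other group has a parent. The parent is $P+1$ if the first term of (3) is the minimum, and otherwise it is a heaviest later group.

For a non-root, $W_P$ is a constant times the parent's weight times $x_P^\sigma$, where $\sigma\in\{0,\kappa,1\}$. Call $P$ *linked* if $\sigma>0$. For $P<K$, we have $x_P>B$ exactly when $P$ is a root or is linked. This structure is piecewise constant in $y_i$.

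Let $S_P$ consist of $P$ and its descendants, and let $\pi_P$ be their share of the total weight. A non-root weighs $O(\delta)$ times the heaviest later group. Hence $\pi_P=O(\delta)$ for a non-root. For a root, induction down its tree shows that all descendants weigh $O(W_P)$, so $\pi_P=\Theta(M_P/L_0)$.

Measure a layer at pivot $l$ by its height times $\min(y_i,y_l)$. Suppose $i$ drives group $P$, and let $z$ be the load of its main layer. By (4), the other layers of groups $1,\dots,P$ have total measure $O(z/A)$. All layers together have measure $O(A^{2d+1}z)$.

The derivative is a sum of the following effects. Rates are taken with respect to $\ln y_i$.

1. *Pivot $i$ drives a root $P$.* Layers of $S_P$ shrink at relative rate $\alpha(1-\pi_P)$, and the others grow at relative rate $\alpha\pi_P$. Later groups have measure at most $y_i(1-\pi_P)L_0/k_{P+1}$, so their growth is $O(A/\Lambda)(1-\pi_P)z$.

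   If some earlier group lies outside $S_P$, take the last such group $Q$. It is a root, or its parent is a heaviest later group lying outside $S_P$. In both cases $x_Q>B$ and $1-\pi_P=\Omega(\delta\pi_P)$. Groups up to $Q$ have measure $O(Az/\theta)$, so their growth is $O(A/(\theta\delta))(1-\pi_P)z$.

   Thus all other changes are $o(\kappa)$ times the decrease at $i$.

2. *Pivot $i$ drives a linked group $P$.* Layers of $S_P$ shrink at relative rate $\sigma\alpha(1-\pi_P)$, and the others grow at relative rate $O(\sigma\delta)$. The decrease at $i$ is $\Omega(\kappa z)$, and the other changes are $o(\kappa)$ times this decrease.

3. *Pivot $i$ belongs to $P$ and changes $t_P$.* Differentiation shows that mass moves from its main layer to the other main layer, at a rate between $0$ and $O(\beta\log m)M_P$. The rate is $\Omega(\beta M_P)$ if $i$ is the driver and $x_{P-1}>B$. Per unit mass, the receiving layer has $O(1/A)$ times the measure of the losing layer. When $i$ is $v_P$, this uses that the rate vanishes unless $v_P\ge A^2u_P/e$.

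4. *Pivot $i$ drives $P$, and $P-1$ is linked.* Through $x_{P-1}$, the set $S_{P-1}$ gains weight. All resulting changes have total measure $O(A/\theta+\delta A^{2d+1})z=o(\kappa\beta z)$. Since $x_{P-1}>B$, this is $o(\kappa)$ times the decrease in effect 3.

5. *Pivot $i$ drives $P$ and changes $G_{P+1}$.* Then $x_P>B$, and the change has measure $O(\beta y_iM_{P+1}/k_{P+1})$. If $P$ is linked, this is $O(\beta A^3z)=o(\kappa^2z)$. If $P$ is a root, then $M_{P+1}/L_0\le\min(1-\pi_P,\pi_P/\delta)$, so the change is $\tilde O(1/\Lambda)(1-\pi_P)z$. It is therefore $o(\kappa)$ times the decrease in effect 2 or 1.

6. *Pivot $i$ changes a floor share.* As driver of $P$, it moves mass from the main layers into the floor at relative rate $O(\Lambda^{-2})$. As $u_{P+1}$, it shrinks the floor of $P$ at relative rate $\alpha$, and only when $u_{P+1}\ge\Lambda^2Y_P$. In both cases a layer at $i$ decreases, and the other changes have $O(1/A)$ times that measure.

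Summing the effects gives the sign of $\dot g_i$ and the second inequality of (5). The total relative rate of decrease at $i$ is at most $\alpha+o(\kappa)$, which gives the remaining inequality. ∎

### Three modifications

We now allow arbitrary sorted bids.

*Truncation.* Define $\tau$ by $\tau^\alpha=k_K/(\eta^2\max_PW^0_P)$. Apply the basic rule to the bids $\min(y_i,\tau)$.

*Localization.* Write $W_{(P,Q]}=\max_{P<Q'\le Q}W_{Q'}$, with $W_{(P,P]}=0$. Before normalizing, subtract from each $W_Q$ the amount
$$\sum_{P<Q}\Big[\min(W_P,\eta W_{(P,Q]})-\min(W_P,\eta W_{(P,Q-1]})\Big].\tag{6}$$
A very light group now takes its mass from the first few groups after it. It has no effect at all on the rest.

*Smoothing.* Multiply each $y_i$ by $2^{\xi_i}$, where the $\xi_i$ are independent and uniform on $[(i-1)/I,i/I]$. This preserves the order of the bids. Apply the two previous steps, and replace $\tau$, $M_P$ and $g_i$ by their expectations.

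From now on these symbols denote the resulting deterministic functions. Put $T=\eta^2L_0\tau/k_K$.

**Lemma 5.**

(a) *We have $y_1\le\tau\le m^{O(1)}y_1$ and $T=\tilde\Theta(L_0\min_PY_P/k_P)$. Also $r_i=\tilde O(g_i)$, $y_1g_1=\tilde\Theta(T)$, and*
$$\tilde\Omega(\Lambda^{-3})T\le g_i\min(y_i,\tau)\le\tilde O(T).$$

(b) *The function $\tau$ is nondecreasing and homogeneous of degree 1, and $g_l,M_P$ are homogeneous of degree 0. None of them depends on $y_i$ where $y_i>2\tau$. Their first and second derivatives in the variables $\ln y_i$ are $O(1)$ times their values.*

(c) *The inequalities (5) hold with additive errors $\tilde O(\Lambda^{-8})g_i$ and $\tilde O(\Lambda^{-8})y_ig_i$, respectively.*

*Proof.* Work first without smoothing. Let $P_0$ maximize $W^0_P$, with value $W^*$. Its pivots lie below $\tau$. A group with a truncated pivot has weight $\tilde O(\eta^2)W^*$ after truncation, by (4). So $P_0$ remains heaviest, and $a_{P_0}=\tilde\Theta(T)$. The bounds following (4) now give (a).

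Truncation adds one effect to Lemma 4: the driver $i$ of $P_0$ moves the truncated bids. A weight depends only on groups up to its root, and groups up to $P_0$ have roots up to $P_0$. Hence every affected weight belongs to a later group whose root has a truncated pivot. Such a weight is $\tilde O(\eta^2)W^*$. An affected $t_P$ belongs to a group of mass $\tilde O(\eta^2)L_0$, and a floor at a truncated pivot has mass $\tilde O(\eta^2)L_0$.

Thus mass moves at rate $\tilde O(\eta^2)L_0$ in groups from $P_0$ on, and earlier groups are rescaled at relative rate $\tilde O(\eta^2)$. The added effect has measure $\tilde O(\eta^2)T$.

A term of (6) vanishes unless $W_Q=W_{(P,Q]}$. In that case the term and its derivatives in $\ln y_i$ are $O(\eta W_Q)$. So localization changes heights by a factor $1\pm O(\eta)$ and adds an effect of measure $\tilde O(\eta)T$. Since $y_ig_i=\tilde\Omega(\Lambda^{-3})T$, this proves (c) before smoothing.

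Smoothing changes values by constant factors. It preserves the first part of (5) by linearity, and it changes the coefficients in the second part by at most a factor 2. Finally, the unsmoothed functions have logarithmic derivatives $O(1)$. Averaging them over a box of constant width gives the bounds on second derivatives. ∎

Define the *cut* $c=e^{\zeta/R}\Lambda^2\tau$, and write $\bar y_i=\min(y_i,c)$. Machines bidding above $c$ will get no work from this copy. From (2) and Lemma 5,
$$h\le\eta g_i,\qquad hc=O(\Lambda^{-16})T,\qquad\bar y_ir_i=\tilde O(\Lambda^2)T.\tag{7}$$

## 6 Assigning Indivisible Jobs

For $i\ge2$, *box $i$* consists of the ranks strictly between $\rho_{i-1}$ and $\rho_i$. The next lemma gives each machine in a box nearly a prescribed workload, while matching prescribed utilities at both ends exactly.

**Lemma 6.** *Let $z_0\le\dots\le z_{k+1}$ and $\Psi=\Phi+r(z_{k+1}-z_0)$. Let $a_j^-,a_j^+$ be nonincreasing sequences with $r-h\le a_j^-\le r\le a_j^+\le r+2h$. For bids $z_1,\dots,z_k$, put*
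$$U_j^+=\Psi-\sum_{l=1}^ja_l^+(z_l-z_{l-1}),\qquad U_j^-=\Phi+\sum_{l=j}^ka_l^-(z_{l+1}-z_l).$$
*Let $U_j=\max(U_j^+,U_j^-)$. Let $w_j=a_j^+$ if $U_j^+\ge U_j^-$, and $w_j=a_j^-$ otherwise. Then (A) and (B) hold among these machines, and*
$$w_1(z_1-z_0)\le\Psi-U_1\le(r+2h)(z_1-z_0),$$
$$(r-h)(z_{k+1}-z_k)\le U_k-\Phi\le w_k(z_{k+1}-z_k).$$

*Proof.* $U_j^\pm$ is affine in $z_j$ with slope $-a_j^\pm$, which gives (A). Each of the two sequences $U^\pm$ satisfies (B) with workloads $a^\pm$. For the maximum, the upper bound in (B) follows from the sign chosen by $j$, and the lower bound from the sign chosen by $j+1$. The difference $U_j^+-U_j^-$ is nonincreasing in $j$, so the workloads are ordered. The bounds at the ends follow from $U_1^-\le\Psi-r(z_1-z_0)$ and $U_k^+\le\Phi+r(z_{k+1}-z_k)$. ∎

The allocation in Lemma 6 does not depend on $\Phi$.

Keep the copy's jobs in a fixed list, followed by unlimited dummy jobs of length $h$. To *fill a box with slope $r$*, draw two bundles per machine from the front of the remaining list:

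- a base bundle with length in $(r-h,r]$;
- an extra bundle with length in $[h,2h)$.

Sort each kind in decreasing order. Let $a_j^-$ be the length of the $j$th base, and let $a_j^+$ also include the $j$th extra. Apply Lemma 6 with the two pivots as ends and all bids truncated at $c$. Machines bidding above $c$ keep their utility but get no jobs, which preserves (A) and (B). Return unused jobs to their places in the list.

### Correcting the rounding errors

We compute numbers $e_K,\dots,e_1$ in stages. In stage $P$, apply Section 5 to groups $P,\dots,K$ only, taking $G_P=1$. This gives masses $M_Q^P$, heights and a cut. At each $u_Q$, add a correcting layer of signed mass $e_QM_Q^P$. Let $\hat r_i$ be the resulting value of $r_i$.

Starting from the full list, fill the boxes after $u_P$, slowest first, using slope $\hat r_i$ for box $i$. This uses only the $e_Q$ with $Q>P$. Let $\mathrm{Err}^P$ be the total work assigned in these boxes, minus the sum of their machines' slopes. Define $e_P$ by
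$$\sum_{Q\ge P}e_QM_Q^P=-\mathrm{Err}^P.\tag{8}$$
Only the assignment of stage 1 is carried out.

Note that **$e_P$ depends only on the bids from $u_P$ onward**. In particular, the slope and bundles of a box do not depend on the bids inside it.

**Lemma 7.** *Every $e_P$ is $\tilde O(\eta)$, so $\hat r_i=(1\pm\tilde O(\eta))r_i$. Stage 1 leaves work $\Theta(k_1g_1)$ unassigned. It never draws from a final part of the real list of length $\Omega(k_1g_1)$, and so uses no dummy job.*

*Proof.* We use downward induction on $P$. In any stage, a box containing a cut machine ends at a pivot above the cut. By the load bound of Lemma 5(a), its nominal work is $\tilde O(\eta^2)L_0$. Every uncut machine has error at most $2h$. Hence $\mathrm{Err}^P=\tilde O(\eta^2)L_0$, which settles $P=K$.

Subtracting consecutive equations (8) gives
$$|e_P|M_P^P\le\max_{Q>P}|e_Q|\sum_{Q>P}|M_Q^P-M_Q^{P+1}|+|\mathrm{Err}^P-\mathrm{Err}^{P+1}|.$$
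The sum is $O(M_P^P)$. To see this, fix a perturbation $\xi$. If adding group $P$ changes $\tau$, then $P$ is heaviest. Otherwise every later mass decreases, by $M_P^P$ in total.

It remains to bound the last term by $\tilde O(\eta)M_P^P$. If $W_P\ge\eta W_{(P,K]}$ for some $\xi$, then $M_P^P=\Omega(\eta L_0)$, and we are done.

Otherwise the two stages have the same cut and, by (6), the same normalization. Let $Q$ be least such that $W_P\le\eta W_{(P,Q]}$ for all $\xi$. The layers of groups after $Q$ are unchanged, so the boxes after $u_{Q+1}$ are filled identically.

By minimality, for some $\xi$ we have $W_P>\eta W_{(P,Q-1]}$, and the heaviest group has index at least $Q$. Then (4) gives
$$M_P^P=\tilde\Omega(\eta L_0k_{Q-1}/k_K).$$
It also follows that the groups up to $Q$ are uncut. Cut machines therefore matter only in the box ending at $u_{Q+1}$. If that box has any, then $f_Q=\tilde O(\eta^2)$, and its nominal work changes by $\tilde O(\eta^2)M_P^P$. So the errors differ by $O(hk_{Q+1})+\tilde O(\eta^2)M_P^P$. By (2) this is small enough.

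In stage 1, equation (8) shows that the unassigned work is
$$k_1(\hat r_1-\hat r_2)+2\hat r_2+\sum_{i\ge2}\hat r_i=\Theta(k_1g_1).$$
Let $X_i$ be the work still unassigned just after box $i$ is filled. It is at least the amount above. It suffices to show that box $i$ draws and returns at most $X_i/2$.

If box $i$ has no cut machine, it returns at most $2h\rho_i$. The next box to be filled, or the final remainder if $i=2$, gives $X_i=\Omega(n_{i-1}g_{i-1})$. This is much larger by (7). If box $i$ has a cut machine, it returns $\tilde O(\eta^2)L_0$. The heaviest group then precedes it, so $X_i=\Omega(L_0)$. ∎

### Jobs for the pivots

Read the real list backwards and deal it into $I$ stacks, always adding to the shortest stack. By Lemma 7, an initial part of each stack, of length $\Omega(k_1g_1)$, is unused by the boxes.

A pivot $i\ge2$ with $y_i\le c$ receives the longest initial part of stack $i$ whose length is at most
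$$w_i^*=r_i\big(1-\Lambda^{-7}(y_i/y_1)^\kappa\big).$$
A pivot above the cut receives nothing. Call this workload $\omega_i$. The jobs are available because $r_i\le r_1=\tilde O(g_1)$.

By Lemma 5(c), $\partial\ln w_i^*/\partial\ln y_i\le-\kappa\Lambda^{-7}/2$. Also $c/y_i$ is nonincreasing in $y_i$. So $\omega_i$ is nonincreasing in $y_i$. For an uncut pivot, with $\hat r_{I+1}=0$,
$$\hat r_{i+1}+2h+(1-o(\kappa))g_i\le\omega_i\le\hat r_i-h.\tag{9}$$

## 7 Payments for Ranks Three and Above

Fix a parameter $\chi\in[0,1]$, which will later depend only on $b_1$ and $b_2$. In each copy, the intended utility of pivot $i$ is
$$F_i(y)=S(y)-\sum_lg_l\min(\bar y_i,\bar y_l)-\chi y_1g_1,\qquad S(y)=\Lambda^{-4}T\sum_l(\bar y_l/\tau)^\kappa.$$
Write $\partial_i=\partial/\partial y_i$. The function $S$ is a constant times $\tau^\alpha\sum_l\bar y_l^\kappa$. So for $y_i<c$, the quantity $y_i\partial_iS$ lies between $\Omega(\kappa\Lambda^{-4})T$ and $O(\Lambda^{-4})T$. Lemma 5 then gives
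$$\Omega(\kappa\Lambda^{-4})T\le y_i(r_i+\partial_iF_i)\le(1-\kappa/3)y_ig_i\qquad(y_i<c).\tag{10}$$
This holds for $i\ge2$, and also for $i=1$ when $\chi=0$.

We now define the actual utilities, as functions of $y$ with the non-pivot bids fixed. Let $y^{(i)}$ be $y$ with $y_i$ raised to $b_{\rho_i+1}$. Start with $\Psi_I=F_I$. For $i=I,\dots,2$, put
$$\Phi_i(y)=\Psi_i(y^{(i)})+\int_{y_i}^{b_{\rho_i+1}}\omega_i(s,y_{-i})\,ds,\qquad\Psi_{i-1}=\Phi_i+\hat r_i(\bar y_i-\bar y_{i-1}).$$
Pivot $i$ has utility $\Phi_i$. Box $i$ uses Lemma 6 with end values $\Psi_{i-1}$ and $\Phi_i$. Ranks after $\rho_I$ have no work and utility $\Psi_I$.

Let $V_j$ and $w_j$ be the utility and workload of rank $j\ge3$, summed over the copies.

Put
$$Z=L\min_{2\le P\le K}b_{k_P}/k_P,$$
and call a profile *active* if $Z\le Lb_1/k_3$. The value $Z$ depends neither on $b_2$ nor on any bid in a block.

In an active profile the minimum is attained at some $P\ge3$, and $Y_{P-1}\le b_{k_P}$. Lemma 5(a) therefore gives, in every copy,
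$$\tilde\Omega(Z)\le R^3T\le\tilde O(\Lambda Z).\tag{11}$$
This remains true when pivots move between their neighbours. Group 1 is never heaviest, since that would give $R^3T=\tilde\Omega(\Lambda^2Z)$.

**Lemma 8.** *Let $\Delta_p=\Psi_p-F_p$. In an active profile, fix the rank of pivot $p$ and sum over the copies that use this rank. For almost every $y_p$,*
$$\sum|y_p\partial_p\Delta_p|\le\tilde O(\Lambda^{-5})\sum_{\text{copies with }y_p\le c}T.$$
*For $p=1$, the same bound holds for $\sum|\Delta_1|$.*

*Proof.* Since $F_{i-1}=F_i+r_i(\bar y_i-\bar y_{i-1})$, we have
$$\Delta_{i-1}(y)=\Delta_i(y^{(i)})+E_i(y)+(\hat r_i-r_i)(\bar y_i-\bar y_{i-1}),$$
where
$$E_i(y)=F_i(y^{(i)})-F_i(y)+\int_{y_i}^{b_{\rho_i+1}}\omega_i.$$
So $\Delta_p$ is a sum of the last two terms over $i>p$, evaluated with the intervening pivots raised. All these terms vanish if $y_p>c$.

Let $T^*=\tilde O(\Lambda Z/R^3)$ be the upper bound on $T$ from (11). The numbers $e_Q$ occurring in $\hat r_i$ do not depend on $y_p$. Hence the term containing $\hat r_i-r_i$, and its derivative in $\ln y_p$, are $\tilde O(\eta\Lambda^2)T^*$. This is small enough in each copy.

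It remains to treat $E_i$. If $y_p>2\tau$ in all the copies considered, then $E_i$ does not depend on $y_p$, by Lemma 5(b). Otherwise (11) shows that $y_p<c$ in all of them. It then suffices to bound the average derivative by $\tilde O(\Lambda^{-6})T^*$.

Below the cut, $\omega_i$ is a step function of $y_i$ with steps at most $h$. The logarithmic derivative of $w_i^*$ is $O(1)$ in $y_p$ and at most $-\kappa\Lambda^{-7}/2$ in $y_i$. So as $\ln y_p$ varies, each step moves with logarithmic speed $\tilde O(\Lambda^7)$.

On an interval of logarithmic length $z\le1$, the sum over the steps of size times position is $\tilde O(\Lambda^2z+\Lambda^{-16})T^*$, by (7). The cut moves with logarithmic speed at most 1, and the range from $y_1$ to the cut has logarithmic length $O(\log m)$. Consequently, in every copy,
$$|E_i|+|y_p\partial_pE_i|=\tilde O(\Lambda^9)T^*.$$

Put $z=\Lambda^{-15}$. Measure intervals after capping all bids at a common value $m^{O(1)}y_1$ that exceeds three times every possible cut. Call a copy *good* if:

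- for every $i>p$, the interval $[y_i,b_{\rho_i+1}]$ has logarithmic length at most $z$;
- no pivot bid is within a factor $e^{3z}$ of the cut.

In a good copy, no pivot crosses the cut when pivots are raised. On the relevant intervals, the mixed derivatives of $F_i$ in $\ln y_p$ and $\ln y_i$ are then $\tilde O(\Lambda^2)T^*$, by Lemma 5(b). With the estimate on the steps, this gives
$$|E_i|+|y_p\partial_pE_i|=\tilde O(\Lambda^9z)T^*.$$

The intervals of one block have total logarithmic length $O(\log m)$. By pairwise independence, the first condition fails in a fraction $O(\log m/(zR))$ of the copies. By the choice of $\zeta$, the second fails in a fraction $O(z+1/R)$. Both fractions are $\tilde O(z)$. The average is therefore $\tilde O(\Lambda^{-6})T^*$. ∎

**Lemma 9.** *For fixed $\chi$, the pairs $(w_j,V_j)$ with $j\ge3$ satisfy (A). They satisfy (B) in active profiles.*

*Proof.* Condition (A) holds in each copy. For a pivot it follows from the definition of $\Phi_i$. For a machine in a box it follows from Lemma 6, because the bundles, the cut and the end values do not depend on its bid.

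Lemma 6 and (9) show that the workloads are ordered. They also give (B) for rank $j$ in every copy where $j$ is not a pivot.

Consider the copies where $j$ is pivot $i$, and put $D_j=b_{j+1}-b_j$. If $b_j>c$, ranks $j$ and $j+1$ have no work and equal utilities. In the other copies, Lemma 6 shows that $\Psi_i$ exceeds the utility of $j+1$ by at least $D_j$ times its workload, and by at most $D_j(\hat r_{i+1}+2h)$. By (9), it therefore suffices to prove
$$0\le\sum(\Phi_i-\Psi_i)\le(1-\kappa/5)D_j\sum g_i,\tag{12}$$
where the sums run over these uncut copies.

We have
$$\Phi_i-\Psi_i=\int_{b_j}^{b_{j+1}}\big[(\omega_i-r_i)+(r_i+\partial_iF_i)+\partial_i\Delta_i\big]\,ds.$$
The integrand vanishes above the cut. Below it, $0\le s(r_i-\omega_i)\le\tilde O(\Lambda^{-5})T$. By (10) and Lemma 8, the summed integrand lies between $0$ and $(1-\kappa/4)\sum g_i(s)$, where the sum runs over the copies still uncut at $s$. In those copies Lemma 5(c) gives $g_i(s)\le(1+o(\kappa))g_i(b_j)$. This proves (12). ∎

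## 8 The Two Quickest Machines

In this section $T,g_1,r_1,r_2$ denote sums over all copies. We set $\chi=(b_1/b_2)^{\kappa/4}$.

### Rank 2

Fix an active profile, and let $s=b_2$ vary in $[b_1,b_3]$. Activity gives $b_3/b_1\le m$. Since group 1 is never heaviest, $\tau$ and $T$ do not depend on $s$. In particular $b_3\le\tau$ in each copy.

The recursion of Section 7 gives
$$\sum\Psi_1=-D(s)-\chi\ell(s).$$
Here $D$ does not depend on $\chi$, and $\ell(s)$ is $sg_1$ evaluated with every other pivot raised to the next bid. Put $\varphi(s)=(b_1/s)^{\kappa/4}\ell(s)$. By Lemma 5, (10) and Lemma 8,
$$D=sr_1\pm O(\Lambda^{-4})T>0,\qquad r_2+\kappa g_1/4\le D'\le r_1,\tag{13}$$
$$\varphi=\tilde\Theta(T),\qquad0\le s\varphi'/\varphi\le1-\kappa/5.\tag{14}$$

Let $r^+(s)$ be the sum of $\hat r_2+2h$ over the copies. For $s\le s'\le b_3$,
$$r^+(s)\le r_2(s')+o(\kappa)g_1(s').\tag{15}$$
To see this, fix a copy. Raising $y_1$ lowers $W_1$, so it raises every other mass, up to a factor $1\pm O(\eta)$. It changes $t_2$ by $O(\beta\log m)$, which changes $r_2$ by $o(\kappa)g_1(s')$, by (4). The floor of group 1 has height $\tilde O(1/\Lambda)g_1(s')$. The remaining errors are covered by (7) and Lemma 7.

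Put $H=\varphi(b_3)$, $x=s/b_3$ and $\gamma=1/\Lambda$. Define
$$G(s)=H\big(\gamma+(1-\gamma)x^{1-\gamma}\big),\qquad\Gamma(s)=xD(b_3)+G(s).$$
The function $\Gamma$ is concave, and $\Gamma'=\tilde O(g_1(b_3))$.

From stack 1 of each copy, take an initial part whose length is within $h$ of $\Lambda$ times that copy's $g_1(b_3)$. Concatenate these parts. This list does not depend on $b_1$ or $b_2$, and the boxes do not use it, by Lemmas 5(c) and 7. Rank 2 receives its longest initial part of length $w_2(s)\le\Gamma'(s)$. Its utility is
$$V_2(s)=-\Gamma(b_3)+\int_s^{b_3}w_2.$$
Then (A) holds for rank 2, and
$$\Gamma(s)\le-V_2(s)\le\Gamma(s)+h(b_3-s).$$

**Lemma 10.** *In active profiles, (B) holds for $j=2$. Moreover, every $j\ge2$ satisfies*
$$V_j<-Z/\Lambda^2\qquad\text{and}\qquad0\le-b_1\,\partial V_j/\partial b_1\le-V_j.$$

*Proof.* Lemma 6 gives $w_3\le r^+(s)$ and
$$w_3(b_3-s)\le-D(s)-\varphi(s)-V_3\le r^+(s)(b_3-s).\tag{16}$$
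Also $w_2\ge D(b_3)/b_3-h\ge r^+(s)$, by (13) and (15). So $w_2\ge w_3$.

By (13)–(15), $D+\varphi$ grows by at least $r^+(s)(b_3-s)$ between $s$ and $b_3$. Thus (16) gives $V_3\ge-\Gamma(b_3)$. Hence $V_2-V_3\le w_2(s)(b_3-s)$.

For the lower bound in (B), it suffices by (16) to show $-V_2\le D+\varphi$. From (13) we get $(D/s)'\le O(\Lambda^{-4})T/s^2$, and so
$$D(s)\ge xD(b_3)-O(\Lambda^{-4})T(1-x).$$
From (14), $\varphi(s)\ge H\max\{x^{1-\kappa/5},\tilde\Omega(1)\}$, and so
$$\varphi(s)\ge Hx+\tilde\Omega(T)(1-x).$$
Finally, $G(s)\le Hx+2\gamma H(1-x)$. The term $\tilde\Omega(T)(1-x)$ dominates all the errors, including $hb_3(1-x)$. This proves (B).

It follows that $V_j\le V_2\le-\gamma H<-Z/\Lambda^2$, using (11).

For $j\ge3$, the utility $V_j$ is affine in $\chi$. Its slope is negative, and at $\chi=0$ it is at most $-D<0$. This gives the derivative bound.

For $j=2$, only $H$ depends on $b_1$, and the steps of $w_2$ lie at positions proportional to $H^{1/\gamma}$. Therefore
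$$H\frac{\partial}{\partial H}\int_s^{b_3}w_2=\frac1\gamma\int_s^{b_3}z\,(-dw_2(z))=H-G(s)\pm O(hb_3/\gamma).$$
The last step replaces $w_2$ by $\Gamma'$ and bounds the difference by integration by parts. Since $G\ge\gamma H$, (7) gives
$$-b_1\,\partial V_2/\partial b_1=(\kappa/4)(1\pm o(1))\,G(s),$$
which lies between $0$ and $-V_2$. ∎

### Rank 1 and the final mechanism

Put $\mu=L/(k_3\Lambda^2)$. A machine of rank $j\ge2$ *stays* if the profile is active and $V_j\ge-\mu b_1$. It then keeps its jobs and has utility $U_j=V_j$. Otherwise it has no jobs and utility $U_j=-\mu b_1$. From here on, $w_j$ denotes the final workload.

Rank 1 receives all remaining jobs, and
$$U_1=U_2\big|_{b_1=b_2}+\int_{b_1}^{b_2}w_1(z,b_{-1})\,dz.$$

*Conditions (A) and (B) for $j\ge2$.* Taking the maximum with a common option that involves no work preserves both conditions. On the boundary of the active region we have $\mu b_1=Z/\Lambda^2$, so nobody stays there, by Lemma 10. The definitions on the two sides of the boundary therefore agree.

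*Condition (A) for $j=1$.* Let $b_1$ increase. An active profile remains active, and $V_j/b_1$ is nondecreasing by Lemma 10. So the set of staying machines grows. Their workloads do not depend on $b_1$, except that $w_2$ is nondecreasing. Hence $w_1$ is nonincreasing.

*Condition (B) for $j=1$.* Regard $U_2$ as a function of the first bid $z$. It is nonincreasing, and
$$U_1-U_2=\int_{b_1}^{b_2}\big(w_1(z)+U_2'(z)\big)\,dz\le w_1(b_1)(b_2-b_1).$$
Where rank 2 does not stay, nobody stays, and the integrand is $L-\mu\ge0$. If this happens at any $z\ge b_1$, then $w_2(b_1)=0$.

On the remaining interval $[z_0,b_2]$, Lemma 7 gives $w_1=\Omega(k_1g_1)$, while $w_2=\tilde O(g_1)$. Since $b_2/z_0\le m$,
$$\int_{z_0}^{b_2}|U_2'|\le\tilde O(T)\ln(b_2/z_0)\le\tilde O(g_1)(b_2-z_0).$$
As $k_1\ge\Lambda$, we obtain $w_1\ge w_2$ and $U_1-U_2\ge w_2(b_1)(b_2-b_1)$.

By Lemma 1, the mechanism is truthful, envy-free and anonymous. All utilities are at least $-\mu b_1\ge-Lb_1$. Every allocation decision is unchanged when the bids are scaled.

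*Makespan.* In an inactive profile, the makespan is $Lb_1<k_3Z$.

In an active profile, $T=\tilde O(\Lambda Z)$ and $Z\le Lb_1$. Every rank $j\ge2$ runs for time $\tilde O(\Lambda^2)T$, by (7) and the bound on $w_2$. If everyone stays, rank 1 runs for time $O(k_1g_1b_1)=\tilde O(k_1)T$. If someone does not stay, then $\mu b_1<-V_m=\tilde O(\Lambda^2)T$. Rank 1 then runs for at most $Lb_1=\tilde O(k_3\Lambda^4)T$.

In all cases the makespan is at most $\Lambda^{40}\min(Z,Lb_1)$. For $k_2\le j\le q$, some $P$ with $2\le P\le K$ has $j\Lambda^{-136}\le k_P\le j$, so $Z\le\Lambda^{136}Lb_j/j$. For $j<k_2$, we have $Lb_1\le k_2Lb_j/j$. This proves (1) with $C=176$ and completes the proof of Theorem 3. ∎

## 9 Open Questions

Theorem 3 rules out a polynomial lower bound for deterministic truthful and envy-free mechanisms, but it does not determine the best ratio. Is a polylogarithmic ratio achievable deterministically for indivisible jobs and arbitrary speeds?

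The threshold $m_0$ in our proof is very large, and we have not analyzed the running time. It would be useful to have a mechanism as simple as that of Theorem 2 with ratio $o(\sqrt m)$.
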